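# A GOLDEN-RATIO THRESHOLD FOR BILEVEL FEATURE SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bilevel thresholding approximates a vector by $s_1$ features drawn from $s_2$ out of $n$ disjoint groups of size $g$. The best groups depend on $s_1$. We ask how well they can be chosen without knowing $s_1$, and how many linear measurements it takes to choose them. Both answers are governed by the golden ratio $\varphi\approx1.618$.

Every vector has one set of $s_2$ groups whose squared error is within a factor $\varphi$ of optimal for all $s_1$ simultaneously. A randomized linear sketch achieves factor $\varphi+\varepsilon$, with measurements and decoding time nearly linear in $s_2$ for fixed $\varepsilon$. Any fixed factor below $\varphi$ requires $\Omega(s_1)$ measurements, even adaptive ones with $s_1$ known, provided that $2\le s_2<n$, $s_2\le s_1\le(s_2-1)g$, and $g$ exceeds a constant. When a sufficiently large constant number of extra groups is allowed, the threshold moves to $4/3$, under similar size conditions.

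## 1. INTRODUCTION

### 1.1. Motivation

Bilevel feature selection makes two decisions: which groups matter, and which features matter inside them. Its basic primitive takes $x\in\mathbb R^p$ and seeks the closest vector with at most $s_1$ nonzeros in at most $s_2$ groups. Xiang, Yang and Ye [2] solve this problem by dynamic programming.

Hegde [1] approximates it in nearly-linear time. His routine KEEPHEAVY ranks the groups by the scores $\sum_{i\in G_j}(x_i^2-\lambda)_+$, and a binary search fits $\lambda$ to $s_1$. The result has at most $(1+\gamma)s_1$ features, and its squared error is essentially within a factor $1+1/\gamma$ of optimal.

The ranking changes with $\lambda$. A small feature budget favors groups whose energy is concentrated, while a large one favors groups with the most energy overall. Often the groups are themselves the object of interest, and there are far fewer of them than features. This suggests a question:

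*Can the groups be selected without knowing the feature budget, and without paying for it in measurements?*

### 1.2. Our contributions

We judge a set of groups by the smallest squared error attainable with $s_1$ of its features. Let $\varphi=(1+\sqrt5)/2$.

1. **One selection for all budgets.** A few calls to KEEPHEAVY find $s_2$ groups that are $(\varphi+\varepsilon)$-optimal for every $s_1$ (Theorem 1). Sorting their features gives a single ranking, every prefix of which is $(\varphi+\varepsilon)$-optimal and respects both budgets. With $O(1/\varepsilon)$ extra groups, the factor falls to $4/3+\varepsilon$ (Theorem 2).

2. **Selection from a small sketch.** Both guarantees can be obtained with high probability from $s_2\cdot\mathrm{poly}(\log p,1/\varepsilon)$ nonadaptive measurements, in decoding time of the same form (Theorem 3).

3. **Matching lower bounds.** Neither constant can be improved. Going below them costs $\Omega(s_1)$ measurements even for a single known $s_1$ (Theorem 4). This requires that $g$, $s_2$ and $n-s_2$ be at least certain constants, and that $s_2\le s_1\le(s_2-t)g$ for a constant $t$.

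**Table 1.** *Group selection from linear measurements, for fixed $\varepsilon$ and $r$. The lower bounds assume the size conditions of Theorem 4. $\widetilde O$ hides powers of $\log p$.*

| Approach | Factor | Groups | Measurements |
|---|---|---|---|
| CountSketch [8], then [2] | $1+\varepsilon$ | $s_2$ | $\widetilde O(s_1)$ |
| Block heavy hitters [6, 7] | $2+\varepsilon$ | $s_2$ | $\widetilde O(s_2)$ |
| Theorem 3 | $\varphi+\varepsilon$ | $s_2$ | $\widetilde O(s_2)$ |
| Theorem 4 | $\varphi-\varepsilon$ | $s_2$ | $\Omega(s_1)$ |
| Theorem 3 | $4/3+\varepsilon$ | $s_2+\lceil16/\varepsilon\rceil$ | $\widetilde O(s_2)$ |
| Theorem 4 | $4/3-\varepsilon$ | $s_2+r$ | $\Omega(s_1)$ |

The upper bounds use measurements that we design. We have not optimized their logarithmic factors, and we report no experiments.

### 1.3. Our techniques

Let $R$ be the energy outside the $s_2$ heaviest groups. We show that groups that are optimal for one budget lose at most $R$ at any smaller budget. At larger budgets their error can only fall, while the optimum stays at least $R$. A selection that is optimal with error $E$ therefore has factor at most $\max\{1+R/E,\ E/R\}$ everywhere. We keep the binary search of [1], but aim it at the error $E=\varphi R$.

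A small sketch cannot afford to locate $s_1$ features. It can, however, undercount the features of each magnitude in each important group, using level sets [12, 13] and precision sampling [14]. The resulting counts may be far too inaccurate to tell how much budget remains. A selection that works for *all* budgets tolerates this inaccuracy.

The lower bound reverses the argument. We hide the remaining budget behind many large features, which cannot be counted exactly from few measurements.

## 2. BACKGROUND

The groups $G_1,\dots,G_n$ partition $[p]$, and each has size $g$. We assume $1\le s_2<n$. Write $w_i=x_i^2$, $w(\Omega)=\sum_{i\in\Omega}w_i$, and $M_j=w(G_j)$. For $S\subseteq[n]$, let $G_S=\bigcup_{j\in S}G_j$. For $k\in\{0,\dots,p\}$, define

$$\mathrm{err}_S(k)=\min_{\Omega\subseteq G_S,\ |\Omega|\le k}w(\Omega^c),\qquad \mathrm{OPT}(k)=\min_{|S|\le s_2}\mathrm{err}_S(k).$$

Thus $\mathrm{OPT}(s_1)$ is the value of the bilevel thresholding problem. We call $S$ **$\rho$-universal** if $\mathrm{err}_S(k)\le\rho\,\mathrm{OPT}(k)$ for all $k$. The benchmark always uses $s_2$ groups, even when $S$ is larger. Running times count operations on real numbers, and decoders have access to the random choices that define the sketch.

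Put $\mathrm{tail}(k)=\mathrm{err}_{[n]}(k)$ and $R=\mathrm{OPT}(p)$. Then $\mathrm{OPT}(k)\ge\max\{R,\mathrm{tail}(k)\}$. The $k$-th decrement of $\mathrm{err}_S$ is the $k$-th largest weight in $G_S$, or zero if there is none. This is at most the $k$-th largest weight overall. Hence $\mathrm{err}_S$ is convex and nonincreasing, and

$$\mathrm{err}_S(k)-\mathrm{tail}(k)\ \text{ is nondecreasing in }k,\text{ from }0\text{ to }w(G_S^c).\tag{1}$$

By (1), the $s_2$ heaviest groups are 2-universal, and they are 1-universal if $R=0$. Block heavy hitter sketches [6, 7] find $s_2$ groups with $w(G_S^c)\le(1+\varepsilon)R$ from $\widetilde O(s_2)$ measurements, and so give factor $2+\varepsilon$. This is the best guarantee we know of that follows from earlier work at this cost. Group norms alone cannot improve on 2, because they do not distinguish a concentrated group from a flat group of equal energy.

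Other work estimates the features along with the groups, by sparse group regression [3–5] or by sublinear-time sparse recovery [11]. These methods use at least $s_1$ measurements.

Solutions that are robust to an unknown budget have been studied for matchings [15], where randomization helps [16], and for knapsacks, where the golden ratio also arises [17]. Those results concern the weight retained, whereas ours concern the residual error.

## 3. UNIVERSAL GROUP SELECTION

Let $c_j(\lambda)=\sum_{i\in G_j}(w_i-\lambda)_+$. For $\lambda>0$, KEEPHEAVY selects the set $S_\lambda$ of $s_2$ groups with the largest scores, and keeps their features with $w_i>\lambda$. Let $k_\lambda$ be the number of features kept, and let $E_\lambda$ be the weight not kept.

The routine takes $O(p)$ time and minimizes $w(\Omega^c)+\lambda|\Omega|$ over supports meeting at most $s_2$ groups [1, Theorem 1]. Indeed, the minimum over $\Omega\subseteq G_S$ equals $w([p])-\sum_{j\in S}c_j(\lambda)$. Consequently,

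$$\mathrm{OPT}(k)\ge E_\lambda+\lambda(k_\lambda-k)\quad\text{for all }k.\tag{2}$$

It follows that $E_\lambda=\mathrm{err}_{S_\lambda}(k_\lambda)=\mathrm{OPT}(k_\lambda)$, that $E_\lambda\le R+\lambda p$, and that $k_\lambda$ is nonincreasing in $\lambda$.

Define $\nu(k)=\mathrm{OPT}(k)-\mathrm{tail}(k)$. By (1), $\nu$ is nondecreasing from $0$ to $R$.

**Lemma 1.** *If $k\le k_\lambda$, then $\mathrm{err}_{S_\lambda}(k)-\mathrm{OPT}(k)\le\nu(k_\lambda)-\nu(k)\le R$. If $k\ge k_\lambda$, then $\mathrm{err}_{S_\lambda}(k)\le E_\lambda$.*

*Proof.* For $k\le k_\lambda$, (1) gives $\mathrm{err}_{S_\lambda}(k)-\mathrm{tail}(k)\le\nu(k_\lambda)$. The second claim holds because $\mathrm{err}_{S_\lambda}$ is nonincreasing. ∎

KEEPHEAVY can skip long ranges of budgets. The next lemma covers those ranges.

**Lemma 2.** *Let $0<\mu<\lambda\le(1+\delta)\mu$. Let $f$ be convex, with $f(k_\lambda)\le\rho E_\lambda$ and $f(k_\mu)\le\rho E_\mu$. Then $f(k)\le(1+\delta)\rho\,\mathrm{OPT}(k)$ for $k_\lambda\le k\le k_\mu$.*

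*Proof.* By (2), the affine function $\ell(k)=E_\mu+\mu(k_\mu-k)$ lies below $\mathrm{OPT}$. Also by (2),
$$E_\lambda\le E_\mu+\lambda(k_\mu-k_\lambda)\le(1+\delta)\ell(k_\lambda).$$
So $f\le(1+\delta)\rho\,\ell$ at both endpoints, and by convexity between them. ∎

**Algorithm 1** Universal group selection

```
function GOLDENGROUPS(w, s₂, ε)
  if R = 0 then return the s₂ heaviest groups
  λ ← 3R,  μ ← R/(2p)
  if E_λ ≤ φR then return S_λ
  while λ > (1 + ε/2)μ do
    τ ← √(λμ)
    if E_τ ≤ φR then μ ← τ else λ ← τ
  return S_μ
```

**Theorem 1.** *For $\varepsilon\in(0,1)$, Algorithm 1 returns a $(\varphi+\varepsilon)$-universal set of $s_2$ groups in time $O(p(1+\log\log p+\log(1/\varepsilon)))$. In particular, a $\varphi$-universal set of $s_2$ groups always exists.*

*Proof.* Assume $R>0$. Any $S_\tau$ with $E_\tau\le\varphi R$ has factor at most $\varphi$ at two kinds of budget:

- If $k\ge k_\tau$, its error is at most $\varphi R\le\varphi\,\mathrm{OPT}(k)$.
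- If $k\le k_\tau$ and $\mathrm{OPT}(k)\ge\varphi R$, Lemma 1 bounds its error by $(1+1/\varphi)\mathrm{OPT}(k)=\varphi\,\mathrm{OPT}(k)$.

Suppose the algorithm returns $S_\lambda$ with $\lambda=3R$. Then (2) gives $\mathrm{OPT}(k)\ge3R$ for all $k<k_\lambda$, so every budget is covered.

Otherwise, $E_\mu\le\varphi R<E_\lambda$ holds throughout the loop, since initially $E_\mu\le3R/2$. At termination, the two cases show that $S_\mu$ has factor at most $\varphi$ for $k\ge k_\mu$ and for $k\le k_\lambda$. Lemma 2 gives factor $(1+\varepsilon/2)\varphi\le\varphi+\varepsilon$ in between.

Each iteration halves $\log(\lambda/\mu)$, which starts at $\log(6p)$. This gives the running time. The last claim follows by letting $\varepsilon\to0$, since there are finitely many sets. ∎

Extra groups allow us to blend several outputs of KEEPHEAVY.

**Theorem 2.** *For $\varepsilon\in(0,1)$, a $(4/3+\varepsilon)$-universal set of at most $s_2+\lceil8/\varepsilon\rceil$ groups can be found deterministically in time $p\cdot\mathrm{poly}(\log p,1/\varepsilon)$.*

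*Proof.* Assume $R>0$ and put $\delta=\varepsilon/4$. Run KEEPHEAVY at $\lambda_a=3R(1+\delta)^{1-a}$ for $a=1,\dots,N$, stopping when $\lambda_N\le\delta R/p$. Write $S_a,k_a,E_a$ for the outputs, and let $\nu_a=\nu(k_a)$.

*Step 1: a mixture that is good on the grid.* Let $\alpha$ be any probability vector on $[N]$, with partial sums $U_a=\alpha_1+\dots+\alpha_a$. Define $H(u)=\max\{0,1-1/(3u)\}$, with $H(0)=0$. This function is nondecreasing and satisfies
$$u(1-H(u))\le\tfrac13,\qquad(1-u)H(u)\le\tfrac u3.$$
The second inequality reduces to $(2u-1)^2\ge0$.

Draw $b\in[N]$ with $\Pr(b\le a)=H(U_a)$ for $a<N$. By Lemma 1, $\mathrm{err}_{S_b}(k_a)-E_a$ is at most $\nu_b-\nu_a$ when $a\le b$, and at most $E_b-E_a$ when $a>b$. Splitting these differences into consecutive steps gives

$$\begin{aligned}
\mathbb E\sum_a\alpha_a\big(\mathrm{err}_{S_b}(k_a)-E_a\big)
&\le\sum_{a<N}U_a(1-H(U_a))(\nu_{a+1}-\nu_a)\\
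&\quad+\sum_{a<N}(1-U_a)H(U_a)(E_a-E_{a+1})\\
&\le\frac13\Big(R+\sum_{a<N}U_a(E_a-E_{a+1})\Big)\le\frac13\sum_a\alpha_aE_a.
\end{aligned}$$

The last step uses $R\le E_N$. By the minimax theorem, some distribution $\pi$ satisfies $\sum_b\pi_b\,\mathrm{err}_{S_b}(k_a)\le\frac43E_a$ for all $a$.

The ratios $\mathrm{err}_{S_b}(k_a)/E_a$ are at most $1+3p$. Rounding them up to multiples of $\delta$ and solving a linear program of size $\mathrm{poly}(\log p,1/\delta)$ finds such a $\pi$, with $\rho=4/3+\delta$ in place of $4/3$.

*Step 2: all budgets.* Let $f=\sum_b\pi_b\,\mathrm{err}_{S_b}$. We claim that $f(k)\le(1+\delta)\rho\,\mathrm{OPT}(k)$ for every $k$.

- Lemma 2 covers $k_1\le k\le k_N$.
- For $k<k_1$, we have $\mathrm{OPT}(k)\ge3R$ and $f(k)\le\mathrm{OPT}(k)+R$.
- For $k>k_N$, we have $f(k)\le\rho E_N\le\rho(1+\delta)R$.

*Step 3: rounding.* Let $y_j=\sum_{b:\,j\in S_b}\pi_b$ and $d(\lambda)=\sum_j(1-y_j)c_j(\lambda)$. The function $d$ is continuous and piecewise linear, and it decreases from $d(0)=f(p)\le2R$ to zero. Place a checkpoint at $0$ and after each drop of $\delta R$, as long as $d$ remains positive. There are $q\le\lceil2/\delta\rceil$ checkpoints.

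We modify $y$ within $[0,1]^n$ while preserving $\sum_jy_j=s_2$ and the value of $d$ at each checkpoint. These are $q+1$ linear equations. Whenever $q+2$ coordinates are fractional, we can move along a kernel direction on those coordinates until one becomes integral. After at most $n$ moves we reach a vector $y'$ with at most $q+1$ fractional coordinates. Its support $S$ has size at most $s_2+q$.

For $\lambda\ge0$, let $\tau$ be the last checkpoint not exceeding $\lambda$. Then
$$\sum_{j\notin S}c_j(\lambda)\le\sum_j(1-y'_j)c_j(\tau)=d(\tau)\le d(\lambda)+\delta R.$$
Every set $T$ of groups satisfies
$$\mathrm{err}_T(k)=\max_{\lambda\ge0}\Big[w([p])-\sum_{j\in T}c_j(\lambda)-\lambda k\Big].$$
Applying this to $S$ and to each $S_b$ gives $\mathrm{err}_S(k)\le f(k)+\delta R\le(4/3+4\delta)\mathrm{OPT}(k)$. ∎

Neither algorithm needs the positions of features within their groups. If the input is a histogram of $h$ triples (group, weight, multiplicity), both run in time $h\cdot\mathrm{poly}(\log p,1/\varepsilon)$.

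## 4. GROUP SELECTION FROM A SKETCH

Call $\widetilde w$ a **$\delta$-profile** of $w$ if:

- each $\widetilde w_i$ is either zero or in $[(1-\delta)w_i,\,w_i]$;
- $\widetilde w(G_j)\ge(1-\delta)M_j$ whenever $M_j>\delta R/s_2$.

A profile may omit far more energy than $\mathrm{OPT}(k)$. Nevertheless, universality transfers from the profile to the true vector.

**Lemma 3.** *Let $\rho\ge1$. If $S$ is $\rho$-universal for a $\delta$-profile of $w$, then it is $\big(\frac{\rho}{(1-\delta)^2}+\frac{\delta}{1-\delta}\big)$-universal for $w$.*

*Proof.* Let $P=\mathrm{supp}(\widetilde w)$. Every group satisfies $w(G_j\setminus P)\le\delta M_j+\delta R/s_2$.

Fix $k$, and let $\Omega^*$ be an optimal support for $w$, with groups $S^*$. Apply universality for $\widetilde w$ at the budget $|\Omega^*\cap P|$. This gives a set $\Omega'\subseteq G_S\cap P$ of at most that size, with
$$w(P\setminus\Omega')\le\frac{\rho}{1-\delta}\,w(P\setminus\Omega^*).$$
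The support $\Omega=\Omega'\cup((\Omega^*\setminus P)\cap G_S)$ lies in $G_S$ and has size at most $k$. Its error $e$ satisfies
$$\begin{aligned}
e&\le w(P\setminus\Omega')+w(P^c\setminus\Omega^*)+\sum_{j\in S^*\setminus S}w(G_j\setminus P)\\
&\le\frac{\rho}{1-\delta}\mathrm{OPT}(k)+\delta\sum_{j\notin S}M_j+\delta R.
\end{aligned}$$
Finally, $\sum_{j\notin S}M_j\le e$ and $R\le\mathrm{OPT}(k)$. ∎

To obtain a profile, we use a standard tool.

**Fact (heavy hitters [8–10]).** *For $\theta,\eta\in(0,1)$ and any constant $c$, there is a random linear sketch with $O(\theta^{-1}\eta^{-2}\log p)$ rows and decoding time $\theta^{-1}\eta^{-2}\,\mathrm{polylog}(p)$ with the following property. For each fixed $z\in\mathbb R^p$, with probability at least $1-p^{-c}$, it lists every $i$ with $z_i^2\ge\theta\|z\|_2^2>0$, and every listed index comes with an estimate satisfying $|\log(\widehat z_i^2/z_i^2)|\le\eta$.*

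This form is obtained by finding candidates with [9] and estimating them to within a small multiple of $\eta\sqrt\theta\|z\|_2$ with [8]. Small estimates are then discarded using the norm estimate of [10].

Let $1/p\le\delta\le1/12$. For a large constant $C_0$, set
$$B=\lceil20s_2/\delta\rceil,\qquad K=\lceil C_0\delta^{-2}\log p\rceil,\qquad L=\lceil\delta^{-1}\log(p/\delta)\rceil+1,$$
$$\eta=\delta^2/40,\qquad\theta=\frac{\delta}{320KL\log(20p)}.$$

**Algorithm 2** Sketching a profile

Repeat the following independently $\lceil C_0\log p\rceil$ times.

1. Hash the groups uniformly into $B$ buckets. Draw independent uniform variables $u_i\in(0,1]$ and $\xi\in[0,\delta)$. A *class* is the set of nonzero features of one group whose values $\log w_i$ lie in one bin $[\xi+v\delta,\ \xi+(v+1)\delta)$, where $v\in\mathbb Z$.
2. For each bucket, apply the heavy hitters sketch to the coordinates $z_i=x_i/\sqrt{u_i}$ of its groups.
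3. For each listed $i$, compute $\log(u_i\widehat z_i^2)$. Discard $i$ if this value is within $\eta$ of a bin boundary. Otherwise assign $i$ to the indicated class.
4. For each class and each integer $0\le l\le\log_2p$, let $Y_l$ count its assigned features with $u_i\le2^{-l}$. Estimate its size by the largest of $Y_0$ and the numbers $\lceil2^lY_l/(1+\delta)\rceil$ for which $Y_l\ge K$. Record that many copies of the weight $e^{\xi+v\delta}$.

For each group, keep the histogram from the repetition that recorded the most weight.

**Lemma 4.** *With probability at least $1-1/p$, Algorithm 2 outputs the histogram of a $6\delta$-profile.*

*Proof.* By a union bound, all heavy hitters sketches succeed except with probability $1/(3p)$. When they do, every assigned feature is in its true class.

*No class is overcounted.* Consider a class of size $a$, and let $X_l\ge Y_l$ count all its features with $u_i\le2^{-l}$. The Chernoff bound gives
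$$\Pr\big(X_l\ge\max\{K,(1+\delta)2^{-l}a\}\big)\le e^{-\delta^2K/6}.$$
Each repetition has at most $p$ nonempty classes. So, except with probability $1/(3p)$, none of these events occurs, and every size estimate is at most the true size. The recorded weights can then be matched to distinct features, each rounded down by a factor of at most $e^\delta$. This gives the first profile condition.

*Important groups are nearly fully counted.* Fix $j$ with $M_j>\delta R/s_2$, and fix one repetition. Consider three events.

(i) *The bucket of $j$ has weight at most $2M_j$.* Another of the $s_2$ heaviest groups lands there with probability at most $1/20$. The remaining groups contribute expected weight at most $R/B\le M_j/20$. So (i) fails with probability at most $0.1$.

(ii) *The scaled vector of this bucket satisfies $\|z\|_2^2\le40M_j\log(20p)$.* All $u_i$ are at least $1/(20p)$ with probability at least $0.95$. Also $\mathbb E[u_i^{-1};\,u_i\ge1/(20p)]=\log(20p)$. Given (i), Markov's inequality shows that (ii) fails with probability at most $0.1$.

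(iii) *The features of $G_j$ whose log-weight is within $2\eta$ of a bin boundary weigh at most $\delta M_j$.* Their expected weight is $(4\eta/\delta)M_j=\delta M_j/10$. So (iii) fails with probability at most $0.1$.

Assume all three events. The *core* of a class is what remains after removing the features in (iii). Call a core in $G_j$ *substantial* if it weighs at least $\delta M_j/L$. Features lighter than $\delta M_j/p$ weigh at most $\delta M_j$ in total, and the others occupy at most $L$ bins. Substantial cores therefore carry weight at least $(1-3\delta)M_j$.

Take a substantial core of size $a$, and let $l\ge0$ be least with $2^{-l}a\le4K$. Its features have weight at least $\delta M_j/(2La)$. Those with $u_i\le2^{-l}$ satisfy
$$z_i^2\ge\frac{a}{4K}\cdot\frac{\delta M_j}{2La}\ge\theta\|z\|_2^2,$$
so they are listed and assigned.

If $l=0$, the size estimate is thus at least $a$. If $l>0$, then $2^{-l}a>2K$. Except with probability $e^{-\delta^2K}$, we then have $Y_l\ge(1-\delta)2^{-l}a\ge K$, and the estimate is at least $(1-2\delta)a$. These exceptions have total probability at most $0.1$ over all cores.

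Hence, with probability at least $0.6$, the hash, the $u_i$ and $\xi$ are such that a successful sketch records weight at least
$$(1-3\delta)(1-2\delta)e^{-\delta}M_j\ge(1-6\delta)M_j.$$
Except with probability $1/(3p)$, every group with $M_j>\delta R/s_2$ has such a repetition. ∎

**Theorem 3.** *For $\varepsilon\in(0,1)$, there is a random matrix $A$ with $O(s_2\varepsilon^{-9}\log^5p)$ rows such that, for each fixed $x\in\mathbb R^p$, with probability at least $1-1/p$ one can compute from $Ax$:*

- *a $(\varphi+\varepsilon)$-universal set of at most $s_2$ groups;*
- *a $(4/3+\varepsilon)$-universal set of at most $s_2+\lceil16/\varepsilon\rceil$ groups.*

*Decoding takes time $s_2\cdot\mathrm{poly}(\log p,1/\varepsilon)$.*

*Proof.* Let $\delta$ be a small constant multiple of $\varepsilon$. If $\delta<1/p$, measure all of $x$. Otherwise use Algorithm 2, which has $O(B\theta^{-1}\eta^{-2}\log^2p)$ rows. Apply Theorems 1 and 2 to the histogram with accuracy $\varepsilon/2$, and conclude by Lemmas 3 and 4. ∎

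## 5. LOWER BOUNDS

Fix $\varepsilon\in(0,1)$ and a number $r\ge0$ of extra groups. Set
$$\Delta=\lceil2/\varepsilon\rceil,\qquad t=\max\{1,r\Delta\},\qquad(\rho_r,\beta)=\begin{cases}(\varphi,\varphi),&r=0,\\(4/3,2),&r\ge1.\end{cases}$$
Assume $g\ge\Delta$, $s_2\ge t$ and $n\ge s_2+t$.

Our hard vectors have three parts:

- $t$ *sharp* groups, each with one feature of weight $1$;
- $t$ *flat* groups, each with $\Delta$ features of weight $\beta/\Delta$;
- $s_2-t$ *ballast* groups, each nonzero, whose nonzero features all have weight above $4t$.

**Lemma 5.** *Let $x,x'$ be hard vectors with the same sharp, flat and ballast groups. Suppose their ballasts have $k-t$ and $k'-t\Delta$ nonzeros, respectively. No set of at most $s_2+r$ groups has factor at most $\rho_r-\varepsilon$ both for $x$ at budget $k$ and for $x'$ at budget $k'$.*

*Proof.* Keeping the ballast and the sharp groups gives error $\beta t$ for $x$. Keeping the ballast and the flat groups gives error $t$ for $x'$. A set that is good for both therefore has errors
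$$e\le(\rho_r-\varepsilon)\beta t,\qquad e'\le(\rho_r-\varepsilon)t.$$
Both are below $4t$, so all ballast is kept. The set then contains $a$ sharp groups and $b$ flat groups with $a+b\le t+r$, and the remaining budgets are $t$ and $t\Delta$.

Suppose $r=0$. If $a=0$, then $e\ge1+\varphi-\varphi/\Delta=\varphi(\varphi-1/\Delta)$. If $b=0$, then $e'\ge\varphi$. Either case is a contradiction.

Suppose $r\ge1$. Then $e\ge3t-a-2t/\Delta$ and $e'\ge3t-a-2b$. Hence $e+e'\ge4t-4t/\Delta>3t(4/3-\varepsilon)$, again a contradiction. ∎

Taking $x=x'$ shows that the constants in Theorems 1 and 2 are optimal. To treat a single known budget, we take $k=k'$ and make the two ballasts hard to distinguish. Comparing sketches of Gaussian mixtures is a familiar route to such bounds [18]. The following version allows adaptivity.

**Lemma 6.** *Let $z\sim\mathcal N(0,I_N)$, and let $D\subseteq[N]$ be a uniformly random set of size $d\ge1$. Consider a randomized procedure making $m$ adaptive linear measurements. Let $P$ be its output law on $z$, and let $P_D$ be its output law when the coordinates in $D$ are zeroed. Then $\mathbb E_D\,\mathrm{TV}(P,P_D)\le3dm/N$.*

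*Proof.* We may assume $m<N$ and fix the internal randomness. By Gram–Schmidt, we may also assume that the measurement vectors are orthonormal. Let $y\in\mathbb R^m$ be the answers and $A(y)$ the matrix of measurement vectors. On input $z$, the answers are standard Gaussian.

Put $V=A(y)_DA(y)_D^{\mathsf T}$, where the subscript selects columns. On the zeroed input, the conditional law of each answer given its predecessors is the same as if the rows used so far had been fixed in advance. By the chain rule, the density of the answers at any $y$ with $\operatorname{tr}V\le1/2$ is the $\mathcal N(0,I-V)$ density at $y$.

At such $y$ we have $(I-V)^{-1}-I\preceq2V$. The ratio of this density to the standard Gaussian density is therefore
$$\det(I-V)^{-1/2}\exp\Big(-\tfrac12y^{\mathsf T}\big((I-V)^{-1}-I\big)y\Big)\ge1-y^{\mathsf T}Vy.$$
Bounding $\Pr(\operatorname{tr}V>1/2)$ by Markov's inequality, we obtain
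$$\mathrm{TV}(P,P_D)\le\mathbb E_y\big[2\operatorname{tr}V+y^{\mathsf T}Vy\big],$$
where $y$ is standard Gaussian. For every $y$ we have $\mathbb E_DV=(d/N)I_m$, which gives the bound. ∎

A **$(C,r)$-selector** knows $s_1$ and $s_2$, makes $m$ possibly adaptive linear measurements, and outputs a set $S$ of at most $s_2+r$ groups. For every $x\in\mathbb R^p$, it must achieve $\mathrm{err}_S(s_1)\le C\cdot\mathrm{OPT}(s_1)$ with probability at least $2/3$.

**Theorem 4.** *Let $s_1\ge s_2$.*

*(a) If $n>s_2+r$, then for every finite $C$, a $(C,r)$-selector needs*
$$m\ge\frac{2s_2-r-1}{9(r+1)}.$$

*(b) If $g\ge\Delta$, $n\ge s_2+t$ and $s_1\le(s_2-t)g$, then a $(\rho_r-\varepsilon,r)$-selector needs*
$$m\ge\frac{s_1-s_2}{9t\Delta}.$$

*Proof.* (a) Place one Gaussian coordinate in each of $N=s_2+r+1$ groups, and zero a random set $D$ of $r+1$ of them. Then $\mathrm{OPT}(s_1)=0$. The selector omits at least one of these $N$ groups, and on success the first omitted one lies in $D$. On the input with nothing zeroed, this event has probability $(r+1)/N$. Lemma 6 gives $2/3\le(r+1)(1+3m)/N$, which is the claim.

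(b) The hypotheses imply $s_2>t$. Put $N=s_1-s_2$ and $d=t(\Delta-1)$. If $N<d$, the claimed bound is below $1/9$ and follows from (a).

Otherwise, put one fixed feature of weight $5t$ in each ballast group. Fill $N$ further ballast positions with the coordinates of $\Lambda z$, where $z$ is standard Gaussian. Call the resulting vector $x$. Obtain $x'$ by zeroing $d$ random Gaussian coordinates. The two ballasts have $s_1-t$ and $s_1-t\Delta$ nonzeros.

As $\Lambda\to\infty$, both vectors are hard with probability tending to one. By the proof of Lemma 5, successful outputs for $x$ and for $x'$ then lie in two disjoint families that do not depend on $z$ or $D$. The two output laws are therefore at total variation distance at least $1/3-o(1)$.

Each measurement is a linear measurement of the Gaussian part plus a known offset. Lemma 6 thus gives $3dm/N\ge1/3$, and so $m\ge N/(9d)$. ∎

The bound in (b) is nearly tight, by a standard argument. With $O(s_1\delta^{-2}\log p)$ measurements, CountSketch [8] gives, with high probability, an estimate satisfying $\|\widehat x-x\|_\infty^2\le\delta^2\,\mathrm{tail}(s_1)/s_1$. Let $\widehat\Omega$ and $\Omega^*$ be optimal bilevel supports for $\widehat x$ and $x$. Since $\|\widehat x_{\Omega^*\setminus\widehat\Omega}\|_2\le\|\widehat x_{\widehat\Omega\setminus\Omega^*}\|_2$, we have
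$$\|x_{\Omega^*\setminus\widehat\Omega}\|_2\le\|x_{\widehat\Omega\setminus\Omega^*}\|_2+2\delta\sqrt{\mathrm{OPT}(s_1)}.$$
Also $\|x_{\widehat\Omega\setminus\Omega^*}\|_2^2\le\mathrm{OPT}(s_1)$. Squaring shows that $\widehat\Omega$ has error at most $(1+2\delta)^2\,\mathrm{OPT}(s_1)$. Together with Theorems 3 and 4, this gives the threshold.

**Corollary.** *Fix $C>1$, and suppose $2\le s_2<n$ and $s_2\le s_1\le(s_2-1)g$. Let $m^*$ be the fewest measurements used by a $(C,0)$-selector. With constants depending only on $C$:*

- *If $C>\varphi$, then $\Omega(s_2)\le m^*\le O(s_2\log^5p)$.*
- *If $C<\varphi$ and $g\ge\lceil2/(\varphi-C)\rceil$, then $\Omega(s_1)\le m^*\le O(s_1\log p)$.*

For example, choosing two of three groups with $s_1=g$ takes polylogarithmically many measurements at factor $1.62$, and $\Omega(p)$ measurements at factor $1.61$. We leave open the exact threshold for each fixed $r\ge1$, and in particular whether one extra group already suffices for $4/3$.
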